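# Limits of Ridge Estimation of a Covariance Matrix When the Sample Size Is Close to the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ridge estimation of a $p\times p$ normal covariance matrix is studied under the invariant quadratic loss, with $n$ degrees of freedom and $p<n\le 2p$. Kubokawa and Inoue (2012) showed by asymptotic expansion that a data-driven ridge can reduce the risk of the best multiple of the sample covariance matrix by an amount of order $p$. We determine how much of this gain survives when $n-p=p^{\beta+o(1)}\to\infty$. A nonnegative scalar or diagonal ridge that dominates the standard estimator gains at most $p^{g(\beta)+o(1)}$, where $g$ is explicit and $g(\beta)<1$ exactly when $\beta<7/15$. A dominating scalar ridge comes arbitrarily close to this exponent at all well-conditioned matrices simultaneously. If domination is relaxed to a maximum risk of order $p$, the threshold for a gain of order $p$ becomes $3/7$. Finally, a scalar ridge can asymptotically match the gain of the best constant scalar ridge, uniformly over all covariance matrices, if and only if $(n-p)/\sqrt p\to\infty$.

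*Key words and phrases:* Covariance matrix, dominance, high dimension, lower bound, phase transition, quadratic loss, ridge estimator, Stein-Haff identity, Wishart distribution.

## 1 Introduction

A ridge is a natural remedy when the dimension is close to the sample size, since the sample covariance matrix is then nearly singular. Under the invariant quadratic loss, two kinds of results support its use. Haff (1980) obtained ridge estimators that dominate the standard estimator exactly, but their gain stays bounded as the dimension grows (see Example 2). Kubokawa and Inoue (2012, 2014) obtained asymptotic gains proportional to the dimension. Their optimal ridge requires an estimate of $\mathrm{tr}[\Sigma^{-2}]$, a functional also estimated by Bodnar, Gupta and Parolya (2016) when $p/n$ has a limit below one. Kubokawa and Inoue (2012) recommend this ridge for $n>p$ and leave the case $p>n$ open. We show that the method breaks down before $p$ reaches $n$, and we locate the breakdown.

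To fix the setting, let $V\sim\mathcal W_p(n,\Sigma)$ and $m=n-p$, where $1\le m\le p$ throughout. The risk is $R(\Sigma,\widehat\Sigma)=E[\mathrm{tr}[(\widehat\Sigma\Sigma^{-1}-I)^2]]$. The best multiple of $V$ is $\widehat\Sigma_0=c_1V$ with $c_1=1/(n+p+1)$, and its risk $c_1p(p+1)$ lies between $p/3$ and $p/2$. For a statistic $\widehat\Lambda$, define the ridge estimator and its *gain* by

$$\widehat\Sigma_\Lambda=c_1\{V+(p+1)\widehat\Lambda\},\qquad G(\Sigma,\widehat\Lambda)=\frac{R(\Sigma,\widehat\Sigma_0)-R(\Sigma,\widehat\Sigma_\Lambda)}{c_1^2(p+1)^2}.$$

The denominator lies between $1/9$ and $1/4$. For a scalar ridge $\widehat\Lambda=\hat\lambda I$, we write $G(\Sigma,\hat\lambda)$. With $t_j=\mathrm{tr}[\Sigma^{-j}]$, the best constant value of $\hat\lambda$ and its gain are

$$\lambda_*=t_1/t_2,\qquad r=t_1^2/t_2\in[1,p].$$

Suppose that $m=p^{\beta+o(1)}\to\infty$, and let

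$$g(\beta)=\begin{cases}(1+7\beta)/4,&0\le\beta\le 1/3,\\ 1-\big(\sqrt{2-4\beta}-\tfrac12\sqrt{1-\beta}\big)^2,&1/3\le\beta\le 7/15,\\ 1,&7/15\le\beta\le1.\end{cases}\tag{1.1}$$

We prove the following.

1. A nonnegative diagonal ridge that dominates $\widehat\Sigma_0$ has gain at most $p^{g(\beta)+o(1)}$ at every $\Sigma$. For each $\delta>0$ and all large $p$, one dominating scalar ridge has gain at least $p^{g(\beta)-\delta}$ at every well-conditioned $\Sigma$.
2. If $\beta<3/7$, a nonnegative diagonal ridge with maximum risk $O(p)$ has gain at most $o(p)$ everywhere. The exponent $3/7$ cannot be increased.
3. A scalar ridge with gain at least $(1-o(1))r$, uniformly in $\Sigma$, exists if and only if $m/\sqrt p\to\infty$.

The bounds in the first two statements rest on the fact that a suitably randomized small eigenvalue of $\Sigma$ has exactly the effect of removing one degree of freedom. This is the classical normal-Wishart representation of the multivariate $t$ distribution (see Dickey (1967)), read in reverse. The closest earlier argument known to us is that of Eldan (2015), who compared Wishart laws with consecutive degrees of freedom to hide a null direction when $n<p/3$. The fluctuations of $\log|V|$, which determine our exponents, were studied by Cai, Liang and Zhou (2015).

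Section 2 bounds the gain. Section 3 treats uniform attainment of $r$, and Section 4 shows that the bounds of Section 2 are sharp. Examples and concluding remarks follow in Sections 5 and 6. Moment evaluations are collected in the appendix.

## 2 A Unified Bound on the Gain of Ridge Estimators

We use the notations

$$\Omega=\Sigma^{-1},\quad W=\Sigma^{-1/2}V\Sigma^{-1/2},\quad a_1=\mathrm{tr}[\Sigma]/p,\quad \hat a_1=\mathrm{tr}[V]/(np),\quad \ell=\log p.$$

The eigenvalues of $\Omega$ are $\omega_1\ge\dots\ge\omega_p$, $\mathrm{Ch}_{min}$ denotes the smallest eigenvalue, and $\|X\|_k=(E|X|^k)^{1/k}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The following conditions will be used.

**(B1)** $\widehat\Lambda$ is a combination, with nonnegative data-dependent coefficients, of $N$ fixed nonzero nonnegative definite matrices $A_1,\dots,A_N$.

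**(B2)** $m\to\infty$ and $\log m/\log p\to\beta\in[0,1]$.

Nonnegative scalar and diagonal ridges satisfy (B1) with $N=1$ and $N=p$, respectively.

**Theorem 1** *Assume* (B1), *and let $\bar m=m+\log(Np)$. Suppose that $G(\Sigma,\widehat\Lambda)\ge-B$ for all $\Sigma$, where $B\ge0$. Then, for every $\theta\in[0,1]$,*

$$\sup_\Sigma G(\Sigma,\widehat\Lambda)\le Cp\Big(\frac{\bar m\sqrt{\bar m^2+B}}{p}\Big)^{\theta}\Big(\frac pm\Big)^{\theta/(8-4\theta)}.\tag{2.1}$$

**Corollary 1** *Assume* (B1) *and* (B2) *with $\log N\le p^{o(1)}$.*

(1) *If $\widehat\Sigma_\Lambda$ dominates $\widehat\Sigma_0$, then $\sup_\Sigma G(\Sigma,\widehat\Lambda)\le p^{g(\beta)+o(1)}$.*

(2) *If $\beta<3/7$ and $\sup_\Sigma R(\Sigma,\widehat\Sigma_\Lambda)=O(p)$, then $\sup_\Sigma G(\Sigma,\widehat\Lambda)\le p^{1-\delta}$ for some $\delta>0$ and all large $p$.*

For (1), take $B=0$. The exponent of $p$ in (2.1) tends to

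$$1-\theta(1-2\beta)+\frac{(1-\beta)\theta}{8-4\theta}.$$

The three branches of (1.1) result from $\theta=1$, $\theta=2-\sqrt{(1-\beta)/(2-4\beta)}$ and $\theta=0$. For (2), take $B$ of order $p$. Then $1-2\beta$ is replaced by $1/2-\beta$, and the derivative at $\theta=0$ is $(7\beta-3)/8<0$.

The proof of Theorem 1 uses the following mixture.

**Lemma 1** *Fix $\Sigma_0=\Omega_0^{-1}$. Let $\xi\in\mathbb R^p$ have density proportional to $(1+\xi'\Sigma_0\xi)^{-n/2}$, and let $V\mid\xi\sim\mathcal W_p(n,(\Omega_0+\xi\xi')^{-1})$. Then $V\sim\mathcal W_p(n-1,\Sigma_0)$ and $\xi\mid V\sim\mathcal N_p(0,V^{-1})$.*

**Proof.** The prior is proper because $n>p$. Since $|\Omega_0+\xi\xi'|=|\Omega_0|(1+\xi'\Sigma_0\xi)$, the joint density is proportional to

$$|V|^{(m-1)/2}\exp\{-\mathrm{tr}[\Omega_0V]/2-\xi'V\xi/2\}.$$

Integration over $\xi$ contributes the factor $|V|^{-1/2}$. ■

**Proof of Theorem 1.** Expanding the loss gives $G=E[H]$, where

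$$H=\frac2{p+1}\mathrm{tr}\big[\widehat\Lambda\{(n+p+1)\Omega-\Omega V\Omega\}\big]-\mathrm{tr}[(\widehat\Lambda\Omega)^2].\tag{2.2}$$

Since $\widehat\Lambda$ is nonnegative definite and $n\le2p$,

$$H\le6\,\mathrm{tr}[\widehat\Lambda\Omega]-\mathrm{tr}[(\widehat\Lambda\Omega)^2]\le9p.\tag{2.3}$$

Fix $\Sigma_0$. Let $P$ and $P'$ denote the laws $\mathcal W_p(n,\Sigma_0)$ and $\mathcal W_p(n-1,\Sigma_0)$, with expectations $E$ and $E'$. Put

$$u=\mathrm{tr}[\widehat\Lambda\Omega_0],\qquad v=\mathrm{tr}[\widehat\Lambda V^{-1}],\qquad Y=\max_{j\le N}\frac{\mathrm{tr}[A_j\Omega_0]}{\mathrm{tr}[A_jV^{-1}]},$$

so that $u\le Yv$. By Lemma 2 (1) in the appendix, each ratio in $Y$ is a weighted harmonic mean of chi-square variables. These have $m+1$ degrees of freedom under $P$ and $m$ under $P'$. We bound the harmonic mean by the arithmetic mean and apply Jensen's inequality. This shows that $e^{Y/4}$ has expectation at most $N2^{(m+1)/2}$ under either law. Hence

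$$E'[(1+Y)^2]\le C\bar m^2,\qquad P(Y>C\bar m)\le1/p.\tag{2.4}$$

Now average the inequality $G\ge-B$ over the prior of Lemma 1. Fubini's theorem applies because $H\le 9p$. For $\Omega=\Omega_0+\xi\xi'$, the conditional mean of $\mathrm{tr}[\widehat\Lambda\Omega]$ given $V$ is $u+v$. Also, $\mathrm{tr}[(\widehat\Lambda\Omega)^2]\ge(\xi'\widehat\Lambda\xi)^2$, whose conditional mean is at least $v^2$. Thus

$$-B\le E'[6(1+Y)v-v^2]\le E'[18(1+Y)^2-v^2/2],$$

which gives

$$E'[v^2]\le C(\bar m^2+B).\tag{2.5}$$

At $\Sigma_0$ itself, (2.3) and (2.4) yield

$$G(\Sigma_0,\widehat\Lambda)\le E[\min(6Yv,9p)]\le9+Cp^{1-\theta}\bar m^\theta E[v^\theta].$$

Let $L=dP/dP'$ and $\gamma=2/(2-\theta)$. By Hölder's inequality, (2.5) and Lemma 3 (1),

$$E[v^\theta]\le(E'[v^2])^{\theta/2}(E'[L^\gamma])^{1/\gamma}\le C(\bar m^2+B)^{\theta/2}(p/m)^{\theta/(8-4\theta)}.$$

The additive term $9$ is absorbed in the constant of (2.1). ■

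## 3 Uniform Attainment of the Gain of the Best Constant Ridge

For a scalar ridge, (2.2) becomes

$$H=r\Big\{2q\frac{\hat\lambda}{\lambda_*}-\Big(\frac{\hat\lambda}{\lambda_*}\Big)^2\Big\},\qquad q=1+\frac{nt_1-\mathrm{tr}[W\Omega]}{(p+1)t_1}.\tag{3.1}$$

Here $E[q]=1$ and $Var[q]=2n/\{(p+1)^2r\}\le4/p$. For any random variable $z$, we have $E[2qz-z^2]=1+Var[q]-E[(z-q)^2]$. Therefore

$$\tfrac12\|z-1\|_2^2-8/p\ \le\ 1-E[2qz-z^2]\ \le\ 2\|z-1\|_2^2+4/p.\tag{3.2}$$

The problem is thus essentially that of estimating $\lambda_*$ in relative squared error.

### 3.1 A dominating ridge

The statistics

$$\hat t_1=(m-1)\mathrm{tr}[V^{-1}],\qquad\hat t_2=(m-1)\{(m-2)\mathrm{tr}[V^{-2}]-(\mathrm{tr}[V^{-1}])^2\}$$

are unbiased for $t_1$ and $t_2$ when $m>3$. They are close to the statistics $p\hat b_1$ and $p\hat b_2$ of Kubokawa and Inoue (2012). We protect their ratio against a small denominator by setting

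$$\hat\lambda_0=\frac{\hat t_1}{\max(\hat t_2,0)+K\hat t_1^{\,2}/m^2}.$$

**Theorem 2** *There are absolute constants $K$ and $m_0$ such that, for $m_0\le m\le p$ and every $\Sigma$,*

$$G(\Sigma,\hat\lambda_0)\ge c\min(r,m^2),\qquad G(\Sigma,\hat\lambda_0)\ge r\Big\{1-C\Big(\frac1m+\frac{r^2}{m^4}\Big)\Big\}.$$

In particular, this ridge dominates $\widehat\Sigma_0$ exactly, with no condition on $\Sigma$.

**Proof.** Take $K\ge1$. Until $K$ is fixed below, the constants do not depend on it. Put $x=\hat t_1/t_1$, $y=\hat t_2/t_2$, $\rho=r/m^2$ and $\varepsilon=m^{-1/2}+\min(\rho,1/K)$. Then

$$z\equiv(1+K\rho)\frac{\hat\lambda_0}{\lambda_*}=\frac x{1+\delta},\qquad\delta=\frac{\max(y,0)-1+K\rho(x^2-1)}{1+K\rho}.$$

Lemma 5 gives $\|\delta\|_{20}\le C\varepsilon$. When $|\delta|\le1/2$, we have $|z-1|\le2|x-1|+2|\delta|$.

To handle the complementary event, note that $r\ge1$ implies $\varepsilon\le2\min(1,\rho^{1/4})$. Hence we always have $0\le z\le(1+1/\rho)/x\le32\varepsilon^{-4}/x$. By the Cauchy-Schwarz and Markov inequalities,

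$$E[(z-1)^2;\,|\delta|>1/2]\le C\varepsilon^{-8}P(|\delta|>1/2)^{1/2}\le C\varepsilon^2.$$

Thus $\|z-1\|_2\le C\varepsilon$. From (3.1) and (3.2),

$$\frac Gr\ge\frac{E[2qz-z^2]}{1+K\rho}\ge\frac{1-C\varepsilon^2-4/p}{1+K\rho}.$$

Fix $K$ and $m_0$ so large that the last numerator is at least $1/2$. This proves the first inequality. The second follows from (3.2), since $\|\hat\lambda_0/\lambda_*-1\|_2\le\|z-1\|_2+K\rho\le C(m^{-1/2}+\rho)$. ■

### 3.2 A matching lower bound

Let $\mathcal S_p=\{(I+\xi\xi')^{-1}:\xi'\xi\le2\sqrt p\}$. Both $t_1/p$ and $t_2/p$ are bounded on this class.

**Theorem 3** *Let $p$ be sufficiently large and $1\le m\le p^{2/3}$. Then all real statistics $\hat\lambda$ and $\hat t$ satisfy*

$$\sup_{\Sigma\in\mathcal S_p}\Big\{1-\frac{G(\Sigma,\hat\lambda)}r\Big\}\ge c\min\Big(1,\frac{p^2}{m^4}\Big),\qquad\sup_{\Sigma\in\mathcal S_p}E\Big[\Big(\frac{\hat t}{t_2}-1\Big)^2\Big]\ge c\min\Big(1,\frac{p^2}{m^4}\Big).$$

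Together with Theorem 2, this gives the following.

**Corollary 2** (1) *For large $p$ and $m_0\le m\le p^{2/3}$, the quantity $\inf_{\hat\lambda}\sup_\Sigma\{1-G(\Sigma,\hat\lambda)/r\}$ has exact order $\min(1,p^2/m^4)$.*

(2) *Let $p\to\infty$ with $1\le m\le p$. A scalar ridge with $\inf_\Sigma G(\Sigma,\hat\lambda)/r\ge1-o(1)$ exists if and only if $m/\sqrt p\to\infty$.*

**Proof of Theorem 3.** Since $p^2/m^4\ge p^{-2/3}$, the term $8/p$ in (3.2) is immaterial. It suffices to bound from below the relative squared errors for $\lambda_*$ and $t_2/p$. Both parameters lie in $[1/6,6]$ on $\mathcal S_p$. Additional observations cannot increase a minimax risk, so we may assume $\sqrt p\le m\le p^{2/3}$.

For $\eta\ge0$, let $\Omega=I+\xi\xi'$, where $\xi$ has the prior density

$$\pi_\eta(\xi)\propto(1+\xi'\xi)^{-n/2}e^{-\eta\xi'\xi/2}.$$

As in Lemma 1, the marginal law $P_\eta$ of $V$ has density $f_\eta\propto e^{-U}$, where

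$$U=-\tfrac{m-1}2\log|V|+\tfrac12\log|V+\eta I|+\tfrac12\mathrm{tr}[V].$$

*The marginal laws are close.* The second derivative of $U$ in a symmetric direction $M$ is

$$\tfrac{m-1}2\mathrm{tr}[(V^{-1}M)^2]-\tfrac12\mathrm{tr}[\{(V+\eta I)^{-1}M\}^2]\ge\tfrac{m-2}2\mathrm{tr}[(V^{-1}M)^2].$$

For $h=\mathrm{tr}[(V+\eta I)^{-1}]$, Lemma 2 (5) therefore gives

$$Var_\eta[h]\le\frac2{m-2}E_\eta[\mathrm{tr}[V^2(V+\eta I)^{-4}]]\le\frac2{m-2}E_\eta[\mathrm{tr}[V^{-2}]].$$

Under $\pi_0$, $\xi'\xi$ is distributed as a ratio $\chi_p^2/\chi_m^2$ of independent variables, so $E[(\xi'\xi)^2]\le Cp$. The same bound holds under $\pi_\eta$, since the tilt is decreasing in $\xi'\xi$. By Lemma 2 (3), $Var_\eta[h]\le Cp^2/m^4$.

Since $\partial f_\eta/\partial\eta=-\frac12(h-E_\eta[h])f_\eta$, the total variation distance between $P_0$ and $P_\eta$ is at most $C\eta p/m^2$. Choose $\eta=\epsilon m^2/p$, with an absolute constant $\epsilon>0$ that makes this distance at most $1/2$.

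*The parameters are separated.* Write $\xi'\xi=zp/m$. Under $\pi_\eta$, the logarithm of the density of $\log z$ has derivative

$$\frac m2\Big\{\frac n{m+pz}-1-\epsilon z\Big\}.$$

The expression in braces is decreasing in $z$ and converges locally uniformly to $1/z-1-\epsilon z$. Since $m\to\infty$, $z$ converges in probability to the root $z_\epsilon\in(0,1)$ of this limit. Under $\pi_0$, it converges to $1$. In particular, both priors give $\mathcal S_p$ probability $1-o(1)$.

For $z$ in a compact subset of $(0,\infty)$, both

$$\frac1{\lambda_*}=1+\frac{\xi'\xi(1+\xi'\xi)}{p+\xi'\xi}\qquad\text{and}\qquad\frac{t_2}p=1+\frac{\xi'\xi(2+\xi'\xi)}p$$

equal $1+(1+o(1))z^2p/m^2$. Thus each of $\lambda_*$ and $t_2/p$ concentrates, under the two priors, on two intervals at distance at least $cp/m^2$. Given an estimator, the test that selects the nearer interval has error probabilities summing to at least $1/2$. Hence, at some $\Sigma\in\mathcal S_p$, the estimation error is at least $cp/(2m^2)$ with probability at least $1/4-o(1)$. ■

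## 4 Attainment of the Bound at Well-Conditioned Matrices

We call $\Sigma$ *well conditioned* if it belongs to

$$\mathcal C_p=\{\Sigma:\ a_1\omega_1\le\exp(\sqrt\ell)\}.$$

This class contains every matrix with condition number at most $\exp(\sqrt{\log p})$. Since $t_1\ge p/a_1$, we have $r\ge t_1/\omega_1\ge p^{1-o(1)}$ on $\mathcal C_p$.

**Theorem 4** *Assume* (B2).

(1) *For each $\delta>0$, there is a statistic $\hat\lambda>0$ such that, for all large $p$, $G(\Sigma,\hat\lambda)>0$ for every $\Sigma$ and $\inf_{\Sigma\in\mathcal C_p}G(\Sigma,\hat\lambda)\ge p^{g(\beta)-\delta}$.*

(2) *If $\beta>7/15$, this statistic can be chosen so that also $\inf_{\Sigma\in\mathcal C_p}G(\Sigma,\hat\lambda)/r\ge1-o(1)$.*

(3) *If $\beta>3/7$, there is a statistic $\hat\lambda\ge0$ with $\inf_\Sigma G(\Sigma,\hat\lambda)\ge-o(p)$ and $\inf_{\Sigma\in\mathcal C_p}G(\Sigma,\hat\lambda)/r\ge1-o(1)$.*

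For $\beta>1/2$, Theorem 2 shows that $\hat\lambda_0$ has all these properties. We therefore assume $\beta\le1/2$. The plan is to apply a large ridge only when a test finds no very small eigenvalue of $\Sigma$. The gain of $\hat\lambda_0$ then pays for the errors of the test.

### 4.1 Construction of the statistic

Let $e_k(V)$ be the $k$-th elementary symmetric function of the eigenvalues of $V$, and define

$$\widehat D(\tau)=\sum_{k=0}^p\frac{(n-k)!}{n!}\tau^{p-k}e_k(V),\qquad\widehat F(\tau)=\log\widehat D(\tau)-\log|V|+E[\log|W|].$$

The statistic $\widehat D(\tau)$ is the classical unbiased estimator of $D(\tau)=|\Sigma+\tau I|$, and $E[\log|W|]$ is a known constant. With $Z=\log|W|-E[\log|W|]$,

$$\widehat F(\tau)=\sum_{i=1}^p\log(1+\tau\omega_i)-Z+\log\{\widehat D(\tau)/D(\tau)\}.\tag{4.1}$$

We remove the contribution of the moderate $\omega_i$ by Richardson extrapolation. Let $\tilde a$ be $\hat a_1$ rounded down to an integer power of two, let $J=\lceil\ell^{2/3}\rceil$, and put

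$$T=\sum_{j=1}^Jw_j\widehat F(\tau_j),\qquad\tau_j=2^{-j}\tilde a,\qquad w_j=\prod_{1\le k\le J,\,k\ne j}\frac{\tau_k}{\tau_k-\tau_j}.$$

The weights satisfy $\sum_j|w_j|\le C$, because

$$|w_j|\le\prod_{k\ge1}(1-2^{-k})^{-1}\prod_{k=1}^{J-j}(2^k-1)^{-1}.$$

Partial fractions give $\sum_jw_j\tau_js/(1+\tau_js)=\prod_j\tau_js/(1+\tau_js)$. Consequently $\sum_jw_j=1$ and

$$f(\omega)\equiv\sum_jw_j\log(1+\tau_j\omega)=\int_0^\omega\prod_j\frac{\tau_js}{1+\tau_js}\,\frac{ds}s.$$

The product in the integral is nonnegative and at least $1-2/(\tau_Js)$. Hence

$$\max\{0,\ \log(\tau_J\omega)-2\}\le f(\omega)\le\prod_j(\tau_j\omega).\tag{4.2}$$

Next, put $\tau_*=p^{-1/4}\tilde a$. Let $\tilde\lambda$ be the point of $[0,4\tilde a]$ nearest to

$$\frac{\tau_*\widehat F(\tau_*)}{2\widehat F(\tau_*)-\widehat F(2\tau_*)},$$

with $\tilde\lambda=0$ if the denominator vanishes. For fixed $\alpha\in[0,1]$, $y\in[-1/4,1]$ and $\epsilon\in(0,1/20]$, define

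$$\hat\lambda_1=p^{-\alpha}\tilde\lambda\,1_{\mathcal A},\qquad\mathcal A=\big\{T\le-(1-\beta)y\ell,\ \ \mathrm{Ch}_{min}(V)\ge\hat a_1m^2p^{-1-\epsilon}\big\}.$$

### 4.2 Evaluation of the gain

**Proposition 1** *Assume* (B2) *with $\beta\le1/2$, and let*

$$\kappa=2\alpha+(1-\beta)(1+y)^2/4-(2-4\beta).$$

*The following hold for all large $p$.*

(1) *Every $\Sigma$ satisfies either $G(\Sigma,\hat\lambda_1)\ge-1/p$, or both*

$$G(\Sigma,\hat\lambda_1)\ge-p^{2\beta-\kappa+7\epsilon}-1/p\qquad\text{and}\qquad\min(r,m^2)\ge p^{2\beta-7\epsilon}.$$

(2) *Uniformly on $\mathcal C_p$, $G(\Sigma,\hat\lambda_1)\ge p^{1-\alpha-(1-\beta)y^2/4-o(1)}$ if $y>0$, and $G(\Sigma,\hat\lambda_1)\ge(1-o(1))r$ if $y<0$ and $\alpha=0$.*

**Proof.** Rescaling changes only the fixed geometric grid on which $\tilde a$ lies, so we may assume $a_1=1$. Then $t_2\ge t_1\ge p$ and $\lambda_*\le1$. All estimates below are uniform in $\Sigma$.

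*Negligible events.* Apply Lemma 2 (1) to a leading eigenvector of $\Omega$. This gives $\omega_1\mathrm{Ch}_{min}(V)\le\chi$ for a variable $\chi\sim\chi^2_{m+1}$. The second condition in $\mathcal A$ then implies $\omega_1\hat\lambda_1\le4p^2\chi$. By (3.1),

$$|H|\le8p^3\chi|q|+16p^5\chi^2.$$

The variables $q-1$ and $\hat a_1-1$ are convex combinations of variables distributed as $(n-\chi_n^2)/(p+1)$ and $\chi_n^2/n-1$, respectively. Their $L^k$ norms are therefore $O(p^{-1/2})$ for each fixed $k$. In particular, $\|H\|_2\le Cp^7$. An event of probability $O(p^{-18})$ thus contributes $O(p^{-2})$ to $G$, and we call such an event negligible.

Let $\mathcal E$ be the event on which

- $1/2\le\hat a_1\le2$, $|q-1|\le p^{-1/4}$ and $|Z|\le C\ell$;
- $|\log\{\widehat D(\tau)/D(\tau)\}|$ is at most $C\sqrt{\ell J}$ for $\tau=\tau_1,\dots,\tau_J$, and at most $C\ell$ for $\tau=\tau_*,2\tau_*$.

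When $1/2\le\hat a_1\le2$, the statistic $\tilde a$ takes one of three fixed values in $(1/4,2]$. A union bound with Lemma 3 (2) and Lemma 4 therefore shows that $\mathcal E^c$ is negligible.

Put $b=e^32^{J+2}=p^{o(1)}$, and let $k_\Sigma$ be the number of $\omega_i$ exceeding $b$. On $\mathcal E$, (4.1) and (4.2) give

$$T=-Z+\sum_if(\omega_i)+o(\ell)\ge-Z+\max(k_\Sigma,\log\omega_1)-o(\ell).\tag{4.3}$$

Write $\omega_1=p^\zeta$. Part (1) follows from four cases.

*Case 1: $\zeta>1-\beta+2\epsilon$.* On $\mathcal A\cap\mathcal E$, we have $\chi\ge m^2p^{\epsilon-\beta}/2\ge mp^{\epsilon/2}$. This event is negligible, so $G\ge-1/p$.

*Case 2: $k_\Sigma>\ell^2$.* By (4.3), $\mathcal A\cap\mathcal E$ is empty, so $G\ge-1/p$.

*Case 3: $k_\Sigma\le\ell^2$ and $\zeta\le1/2-\epsilon$.* On $\mathcal E$, with $\tau=\tau_*$,

$$\frac{\widehat F(\tau)}\tau=\sum_i\frac{\log(1+\tau\omega_i)}\tau+o(p),$$

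$$\frac{2\widehat F(\tau)-\widehat F(2\tau)}{\tau^2}=\sum_i\frac1{\tau^2}\log\Big(1+\frac{\tau^2\omega_i^2}{1+2\tau\omega_i}\Big)+o(p).$$

For $\omega_i\le b$, the summands are $(1+o(1))\omega_i$ and $(1+o(1))\omega_i^2$. The other eigenvalues contribute at most $\ell^2p^{1-2\epsilon}=o(p)$ to each sum, and likewise to $t_1$ and $t_2$. Since $\lambda_*\le4\tilde a$, it follows that $\tilde\lambda=(1+o(1))\lambda_*$ on $\mathcal E$. By (3.1),

$$G\ge(1-o(1))\,p^{-\alpha}r\,P(\mathcal A\cap\mathcal E)-1/p\ge-1/p.\tag{4.4}$$

*Case 4: $k_\Sigma\le\ell^2$ and $1/2-\epsilon<\zeta\le1-\beta+2\epsilon$.* Here

$$t_2\le pb^2+\ell^2p^{2\zeta}\le p^{2\zeta+2\epsilon+o(1)}.$$

Thus $r\ge p^2/t_2\ge p^{2\beta-7\epsilon}$, and $m^2$ satisfies the same lower bound. On $\mathcal E$, we have $H\ge-64p^{-2\alpha}t_21_{\mathcal A}$. By (4.3), the event $\mathcal A\cap\mathcal E$ forces $Z\ge\{(1-\beta)y+\zeta-o(1)\}\ell$. Lemma 3 (2) now gives $G\ge-p^{\varphi(\zeta)+o(1)}-1/p$, where

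$$\varphi(\zeta)=2\zeta+2\epsilon-2\alpha-\frac{\{(1-\beta)y+\zeta\}^2}{4(1-\beta)}.$$

Since $y\le1$, this function is increasing on the range considered. Hence $\varphi(\zeta)\le\varphi(1-\beta+2\epsilon)\le2\beta-\kappa+6\epsilon$, which completes the proof of (1).

For (2), let $\Sigma\in\mathcal C_p$. Then Case 3 applies. By (4.2), on $\mathcal E$,

$$0\le\sum_if(\omega_i)\le p\,(2e^{\sqrt\ell})^J\,2^{-J^2/2}=o(1),$$

so $T=-Z+o(\ell)$. Also, $\mathrm{Ch}_{min}(V)\ge e^{-\sqrt\ell}\,\mathrm{Ch}_{min}(W)$. Since $m\to\infty$, Lemma 2 (6) with $s=p^{-\epsilon/3}$ shows that the second condition in $\mathcal A$ fails only on a negligible event. By Lemma 3 (2), $P(\mathcal A\cap\mathcal E)$ is at least $p^{-(1-\beta)y^2/4-o(1)}$ if $y>0$, and tends to one if $y<0$. Substitution in (4.4) proves (2). ■

**Proof of Theorem 4.** Suppose first that $\kappa>0$, and take $\epsilon=\min(\kappa/15,1/20)$. Set

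$$\hat\lambda=(1-1/\ell)\hat\lambda_1+\hat\lambda_0/\ell.$$

The gain is concave in $\hat\lambda$. By Theorem 2 and Proposition 1 (1), for every $\Sigma$ and all large $p$,

$$G(\Sigma,\hat\lambda)\ge(c/\ell-2p^{-\epsilon})\min(r,m^2)>0.$$

Moreover, $G(\Sigma,\hat\lambda)\ge(1-1/\ell)G(\Sigma,\hat\lambda_1)$, so Proposition 1 (2) carries over to $\hat\lambda$. It remains to choose $\alpha$ and $y$ with $\kappa>0$.

- If $\beta\le1/3$, take $y=1$ and $\alpha$ slightly above $(1-3\beta)/2$.
- If $1/3<\beta\le7/15$, take $\alpha=0$ and $y$ slightly above $2\sqrt{(2-4\beta)/(1-\beta)}-1\in[0,1)$.
- If $7/15<\beta\le1/2$, take $\alpha=0$ and $y$ slightly below zero.

In the first two cases, $1-\alpha-(1-\beta)y^2/4$ is arbitrarily close to $g(\beta)$. In the third, the gain on $\mathcal C_p$ is at least $(1-o(1))r$. This proves (1) and (2).

For (3), use $\hat\lambda_1$ with $\alpha=0$ and $y<0$. As $y$ and $\epsilon$ tend to zero, the exponent $2\beta-\kappa+7\epsilon$ tends to $7(1-\beta)/4$. This is less than one when $\beta>3/7$. ■

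## 5 Examples

**Example 1** The four statistics in Section 5 of Kubokawa and Inoue (2012) are scalar or diagonal. Corollary 1 therefore covers every nonnegative version of them, with any data-dependent nonnegative multiplier $d$. It also covers diagonally dominant ridges with nonnegative diagonal. These are generated by the $N=p^2$ matrices $u_iu_i'$ and $(u_i\pm u_j)(u_i\pm u_j)'$, $i<j$, where the $u_i$ are the coordinate vectors.

**Example 2** The dominating estimators of Haff (1980) include $c_1(V+sI/\mathrm{tr}[V^{-1}])$ with $0<s\le2(p-1)/(m+3)$. By (2.3) and the harmonic mean bound used for (2.4), their gain is at most

$$\frac{12}{m+3}E\Big[\frac{t_1}{\mathrm{tr}[V^{-1}]}\Big]\le12.$$

Theorem 4 gives exact domination with gain at least $p^{1/4-\delta}$ on $\mathcal C_p$, however slowly $m$ tends to infinity.

**Example 3** Lemma 13 of Kubokawa and Inoue (2012) gives mean squared error $O(1/n)$ for an estimator of $t_2/p$. Theorem 3 shows that such a statement needs a lower bound on $n-p$. No estimator has this rate uniformly on $\mathcal S_p$ when $m\le p^{2/3}$. None is even uniformly consistent in mean square there when $m=O(\sqrt p)$.

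## 6 Concluding Remarks

For normal data and the invariant quadratic loss, the condition $n>p$ is not enough for a scalar or diagonal ridge to give a safe gain of order $p$. The number of spare degrees of freedom required depends on the guarantee. It is about $p^{3/7}$ for a maximum risk of order $p$, and about $p^{7/15}$ for domination. For a scalar ridge to match the best constant ridge uniformly, it must be of larger order than $p^{1/2}$.

Theorem 1 is a limit on ridges satisfying (B1), not on all estimators of $\Sigma$. At $\beta=3/7$ and $\beta=7/15$, our results do not decide whether a fixed fraction of $r$ is attainable. The statistics of Section 4 are built to establish sharpness, and no claim is made about their behavior for moderate $p$. In particular, for $\beta\le7/15$ their large ridge is applied only on rare events.

## A Appendix

### A.1 Known identities and inequalities

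Let $\nabla$ be the matrix of operators $2^{-1}(1+\delta_{ab})\partial/\partial v_{ab}$. Parts (1) and (2) below are in Muirhead (1982), and part (3) follows from Lemma 6 of Kubokawa and Inoue (2012).

**Lemma 2** (1) *For a fixed vector $a\ne0$, $a'\Omega a/a'V^{-1}a\sim\chi^2_{n-p+1}$.*

(2) *A principal minor of $W$ of order $k$ is distributed as a product of independent variables $\chi^2_\nu$, $\nu=n-k+1,\dots,n$.*

(3) *For $m>3$, $E[\mathrm{tr}[V^{-2}]]=\{(m-1)t_2+t_1^2\}/\{m(m-1)(m-3)\}$.*

(4) (Stein-Haff identity; Haff (1979)) *Let a scalar $\phi$ and a symmetric matrix $M$ be polynomials in the entries of $V^{-1}$. If $m$ is sufficiently large relative to their degrees, then*

$$E[\phi\,\mathrm{tr}[\Omega M]]=E\big[\phi\{(m-1)\mathrm{tr}[V^{-1}M]+2\mathrm{tr}[\nabla M]\}+2\mathrm{tr}[M\nabla\phi]\big].$$

(5) (Brascamp and Lieb (1976)) *For a density $e^{-U}$ on an open convex set, with positive definite Hessian $U''$, a smooth square integrable $h$ satisfies $Var[h]\le E[\langle\nabla h,(U'')^{-1}\nabla h\rangle]$.*

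(6) (Rudelson and Vershynin (2009)) *For $s>0$,*

$$P\big(\mathrm{Ch}_{min}(W)\le s^2(\sqrt n-\sqrt{p-1})^2\big)\le(Cs)^{m+1}+e^{-cn}.$$

### A.2 Evaluations of determinants

We use the formula

$$\frac{d^2}{ds^2}\log E[(\chi_\nu^2)^s]=\psi'(\nu/2+s),\qquad\frac1x\le\psi'(x)\le\frac1x+\frac1{x^2},\tag{A.1}$$

where $\psi'$ is the trigamma function.

**Lemma 3** (1) *In the notation of the proof of Theorem 1, $(E'[L^\gamma])^{1/\gamma}\le C(p/m)^{(\gamma-1)/4}$ for $1\le\gamma\le2$.*

(2) *Assume* (B2) *with $\beta<1$. Then $P(Z\ge x\ell)$ and $P(Z\le-x\ell)$ both equal $p^{-x^2/\{4(1-\beta)\}+o(1)}$, uniformly for $x$ in compact subsets of $(0,\infty)$.*

**Proof.** (1) We have $L=|W|^{1/2}/E'[|W|^{1/2}]$. Put $\Phi(s)=\log E'[|W|^s]$. By Lemma 2 (2) and (A.1), for $s\ge0$,

$$\Phi''(s)\le\sum_{\nu=m}^{n-1}(2/\nu+4/\nu^2)\le v_0\equiv2\log(p/m)+C.$$

The function $\Phi(s)-v_0s^2/2$ is thus concave and vanishes at zero. It follows that

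$$\log E'[L^\gamma]=\Phi(\gamma/2)-\gamma\Phi(1/2)\le v_0\gamma(\gamma-1)/8.$$

(2) Since $m\to\infty$, (A.1) gives $\log E[e^{sZ}]=s^2\log(p/m)+O(1)$ for each fixed real $s$. Hence $\ell^{-1}\log E[e^{sZ}]\to(1-\beta)s^2$. The Gärtner-Ellis theorem gives the assertion for each $x$, and uniformity follows from monotonicity in $x$. ■

**Lemma 4** *Let $p$ be sufficiently large and $p^{-1/2}\le h\le1$. For every $\Sigma$ and every fixed $\tau\ge ha_1$,*

$$P\Big(\big|\log\{\widehat D(\tau)/D(\tau)\}\big|>C\sqrt{\ell\log(8/h)}\Big)\le p^{-20}.$$

**Proof.** By orthogonal invariance, take $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$. Expanding $e_k(V)$ in principal minors gives

$$\frac{\widehat D(\tau)}{D(\tau)}=\sum_{\mathcal I\subset\{1,\dots,p\}}\pi_{\mathcal I}M_{\mathcal I},\qquad\pi_{\mathcal I}=\frac{\tau^{p-k}\prod_{i\in\mathcal I}\sigma_i}{D(\tau)},\qquad M_{\mathcal I}=\frac{(n-k)!}{n!}|W_{\mathcal{II}}|,$$

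where $k$ is the size of $\mathcal I$. The weights $\pi_{\mathcal I}$ form a probability distribution. Under it, $p-k$ is a sum of independent Bernoulli variables with mean

$$\sum_i\frac\tau{\sigma_i+\tau}\ge\frac{p\tau}{a_1+\tau}\ge\frac{ph}2.$$

Call $\mathcal I$ good if $p-k\ge ph/4$. By Chernoff's bound, the other sets have total weight at most $e^{-\sqrt p/16}$.

Let $s=\{\ell/\log(8/h)\}^{1/2}\in[1,\sqrt\ell]$. The function $\log E[(\chi_\nu^2/\nu)^x]$ vanishes at $x=0$ and $x=1$. By (A.1), it is at most $Cs^2/\nu$ at $x=s$, and also at $x=-s$ when $\nu\ge4s$. Lemma 2 (2) therefore gives

$$E[M_{\mathcal I}^{\pm s}]\le e^{Cs^2\log(8/h)}=p^C\ \text{ for good }\mathcal I,\qquad E[M_{\mathcal I}^s]\le e^{C\ell^2}\ \text{ for all }\mathcal I.$$

Jensen's inequality yields $E[(\widehat D/D)^s]\le p^C+1$. For the negative power, we discard the sets that are not good and apply Jensen's inequality to the rest, whose weight is at least $1/2$. This yields $E[(\widehat D/D)^{-s}]\le2^sp^C$. Since $\ell/s=\sqrt{\ell\log(8/h)}$, Markov's inequality completes the proof. ■

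### A.3 Moments of $\hat t_1$ and $\hat t_2$

**Lemma 5** *For each integer $k\ge1$, there are constants $m_k$ and $C_k$ such that, for $m\ge m_k$ and every $\Sigma$,*

$$\Big\|\frac{\hat t_1}{t_1}-1\Big\|_{2k}\le\frac{C_k}{\sqrt m},\qquad\Big\|\frac{t_1}{\hat t_1}\Big\|_{2k}\le C_k,\qquad\Big\|\frac{\hat t_2}{t_2}-1\Big\|_{2k}\le C_k\Big(\frac1{\sqrt m}+\frac r{m^2}\Big).$$

**Proof.** By Lemma 2 (1), $\hat t_1/t_1$ is a convex combination of variables distributed as $(m-1)/\chi^2_{m+1}$. The first two bounds follow from Jensen's inequality.

Write $S=V^{-1}$ and $s_j=\mathrm{tr}[S^j]$. Differentiation gives

$$\nabla s_j=-jS^{j+1},\qquad2\mathrm{tr}[\nabla S^j]=-js_{j+1}-\sum_{i=1}^js_is_{j+1-i}.$$

Lemma 2 (4) with $M=S^3$ and $\phi=s_4^{k-1}$ reads

$$(m-4)E[s_4^k]=E\big[s_4^{k-1}\{\mathrm{tr}[\Omega S^3]+2s_1s_3+s_2^2\}\big]+8(k-1)E[s_4^{k-2}s_8].$$

We have $s_8\le s_4^2$. By Hölder's inequality, $s_2^2\le s_1s_3\le s_1^{4/3}s_4^{2/3}$ and $\mathrm{tr}[\Omega S^3]\le t_4^{1/4}s_4^{3/4}$. Young's inequality then bounds the expression in braces by $ms_4/4+C(t_4/m^3+s_1^4/m^2)$. For large $m$, we move the multiples of $E[s_4^k]$ to the left side and use Hölder's inequality to obtain

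$$\|s_4\|_k\le C\Big(\frac{t_4}{m^4}+\frac{\|s_1\|_{4k}^4}{m^3}\Big)\le C_k\Big(\frac{t_4}{m^4}+\frac{t_1^4}{m^7}\Big).\tag{A.2}$$

Next take $M=\Omega+(m-1)S$. Lemma 2 (4) becomes

$$E[\phi\,(\hat t_2-t_2)]=-2E[\mathrm{tr}[M\nabla\phi]].$$

With $\phi=(\hat t_2-t_2)^{2k-1}$, this gives $E[(\hat t_2-t_2)^{2k}]=(2k-1)E[(\hat t_2-t_2)^{2k-2}\,\Gamma]$, where

$$\Gamma=4(m-1)\mathrm{tr}[M\{(m-2)S^3-s_1S^2\}]\le4m^2\{\mathrm{tr}[\Omega S^3]+ms_4\}\le C(t_4/m+m^3s_4).$$

By Hölder's inequality and (A.2),

$$\|\hat t_2-t_2\|_{2k}^2\le C_k(t_4/m+t_1^4/m^4).$$

Since $t_4\le t_2^2$ and $t_1^2=rt_2$, the third bound follows. ■
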